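# The Exact Exponential Rate of Reweighted Monte Carlo Integration for Analytic Functions on the Cube

Claude

*Autonomous unpublished manuscript*

We consider integration over the $d$-dimensional unit cube from $n$ exact function evaluations at independent random locations. The integrand is assumed to be bounded and holomorphic on a bounded convex complex neighborhood of the cube that is symmetric under conjugation. The sampling density is at most a multiple of the product arcsine density, which includes uniform sampling. It is shown that, for fixed $d$, the best attainable worst-case error is almost surely $\exp\{-(\gamma+o(1))n^{1/d}\}$. The constant $\gamma$ is determined by the complex Monge–Ampère equation whose right side is the sampling distribution. We also identify the unique best sampling distribution. Uniform sampling is never best, but it reduces $\gamma$ by at most a factor that depends on the width of the neighborhood and not on $d$.

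(*Simulation; Monte Carlo Methods; Numerical Integration; Pluripotential Theory*)

## 1. Introduction

A Monte Carlo sample records both the values of an integrand and the places where they were computed. DiCiccio and Glynn (1995) showed that, for a twice continuously differentiable function of one variable, weights based on the locations reduce the error from order $n^{-1/2}$ to order $n^{-2}$, and they found the limit law. (See also Yakowitz, Krimmel, and Szidarovszky 1978.) They left two questions open: how much more is gained when the integrand is smoother, and what happens in higher dimensions.

For finite smoothness, the optimal orders are now known in several settings. Krieg and Sonnleitner (2024) treat Sobolev classes, and Leluc et al. (2023) treat Hölder classes. For analytic integrands, the available bounds have the form $\exp\{-c(n/\log n)^{1/d}\}$. They follow from estimates in terms of the largest gap in the sample (Rieger and Zwicknagl 2010), or from fitting $m$ polynomials with about $m\log m$ suitably distributed points (Cohen and Migliorati 2017; Neumayer, Schäfer, and Ullrich 2026). The logarithm can be avoided by choosing dependent points sequentially (Dolbeault and Chkifa 2023). To our knowledge, the true rate for independent points has not been determined in any dimension $d\ge2$.

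This paper determines that rate, including the constant in the exponent, under the assumptions stated in §2. The rate is attained by an explicit weighted sum. No estimator, linear or not, improves on it for every integrand in the class. The underlying fact is that the logarithm of the uncertainty left by $n$ independent evaluations, suitably normalized, converges to the solution of a complex Monge–Ampère equation. In dimensions $d\ge2$ this fact can fail for a regular grid, and the irregular spacing of a random sample is then an advantage.

## 2. Description of the Main Results

Let $K=[0,1]^d$, and let $D\subset\mathbb C^d$ be a bounded convex open set that contains $K$ and is invariant under complex conjugation. Write $\mathcal F$ for the holomorphic functions on $D$ with $|f|\le1$. The quantity to be estimated is
$$\alpha(f)=\int_K f(x)\,dx .$$
The locations $X_1,X_2,\dots$ are independent with common distribution $\mu$. We assume that, for some constant $C$,
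$$\mu\le C\omega,\qquad \omega(dx)=\prod_{j=1}^d\frac{dx_j}{\pi\sqrt{x_j(1-x_j)}}\quad(x\in K).\tag{2.1}$$
Every distribution with a bounded density on $K$ qualifies. These assumptions are in force throughout, and $d$, $D$, and $\mu$ stay fixed as $n\to\infty$.

The smallest error that reweighting can guarantee is
$$e_n=\min_{\beta\in\mathbb R^n}\ \sup_{f\in\mathcal F}\Big|\alpha(f)-\sum_{i=1}^n\beta_if(X_i)\Big| .$$
For explicit weights, let $R$ be the reproducing kernel of the space $A^2(D)$ of square integrable holomorphic functions, and put
$$\hat\alpha_n(f)=\sum_{i=1}^n\beta_if(X_i),\qquad\text{where}\quad \sum_{j=1}^nR(X_i,X_j)\beta_j=\int_KR(X_i,x)\,dx .$$
This is the usual kernel, or Bayesian, quadrature rule (O'Hagan 1991). Its weights depend only on $D$ and the locations.

To describe the rate, recall that an upper semicontinuous function is *plurisubharmonic* (psh) if it is subharmonic on every complex line. An example is $\log|f|$ for holomorphic $f$. The Monge–Ampère measure of a smooth psh function is
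$$\mathrm{MA}(v)=(dd^cv)^d=d!\,(2/\pi)^d\det\big(\partial^2v/\partial z_j\partial\bar z_l\big)\,\lambda ,$$
where $dd^c=(i/\pi)\partial\bar\partial$ and $\lambda$ is Lebesgue measure on $\mathbb C^d$. Bedford and Taylor (1982) extended the definition to locally bounded psh functions. By Lemma 1 in the Appendix, exactly one function $u\in C(\bar D)$ is psh in $D$ and satisfies
$$\mathrm{MA}(u)=\mu\ \text{ in }D,\qquad u=0\ \text{ on }\partial D.\tag{2.2}$$
It is negative in $D$. Define
$$\kappa=-\max_Ku,\qquad \gamma=\gamma(\mu)=(d!)^{1/d}\kappa .$$
The main result is the following theorem. All proofs are in the Appendix.

**Theorem 1.** (i) *Almost surely,*
$$\lim_{n\to\infty}n^{-1/d}\log e_n=\lim_{n\to\infty}n^{-1/d}\log\sup_{f\in\mathcal F}|\hat\alpha_n(f)-\alpha(f)|=-\gamma .$$
(ii) *For each $n$, let $\tilde\alpha_n$ be any Borel function of $\{(X_i,f(X_i)):i\le n\}$. Then there is a single nonrandom $f\in\mathcal F$, real on $K$, for which*
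$$\liminf_{n\to\infty}n^{-1/d}\log|\tilde\alpha_n-\alpha(f)|\ge-\gamma\quad\text{a.s.}$$

Thus the logarithm in the earlier bounds is unnecessary, even for uniform sampling. Part (ii) shows that the lower bound does not depend on choosing the integrand after the locations have been seen.

The whole function $u$ has a statistical meaning. The smallest worst-case error with which $f(z)$ can be recovered from the sample is
$$M_n(z)=\max\{|f(z)|:\ f\in\mathcal F,\ f(X_1)=\dots=f(X_n)=0\}.$$
Let $k=k_n=\lceil(d!\,n)^{1/d}\rceil$ and $u_n=k^{-1}\log M_n$.

**Theorem 2.** *Almost surely, $u_n\to u$ in $L^1_{\rm loc}(D)$ and in $L^1(\omega)$, and $\limsup_n\sup_E(u_n-u)\le0$ for every compact $E\subset D$.*

When $d=1$, $M_n$ is the modulus of a Blaschke product and $u$ is the Green potential of $\mu$, so Theorem 2 is essentially the law of large numbers. When $d\ge2$, there is no such product formula, and (2.2) is nonlinear.

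It is natural to ask which sampling distribution is best. Let $h$ be the largest psh function on $D$ with $h\le0$ in $D$ and $h\le-1$ on $K$. The measure $\mathrm{MA}(h)$ is carried by $K$, and its mass $\Gamma$ is the capacity of $K$ in $D$. Put
$$\mu_*=\mathrm{MA}(h)/\Gamma,\qquad\gamma_*=(d!/\Gamma)^{1/d}.$$

**Theorem 3.** (i) *The distribution $\mu_*$ satisfies (2.1). Every $\mu$ satisfying (2.1) has $\gamma(\mu)\le\gamma_*$, with equality exactly when $\mu=\mu_*$. Under $\mu_*$, the exponent $\gamma_*$ is almost surely attained by some weights with $\sum_i|\beta_i|\le\exp\{o(n^{1/d})\}$.*

(ii) *Suppose that $D$ contains every $z$ whose coordinates all lie at distance less than $r$ from $[0,1]$. Then uniform sampling has*
$$c(r)\,\gamma_*\le\gamma<\gamma_*,$$
*where $c(r)>0$ depends only on $r$, and in particular not on $d$.*

The number $\gamma_*$ is also the exponent of the Kolmogorov widths of $\mathcal F$ in $C(K)$, as found by Zakharyuta and Nivoche (see Bandtlow and Nivoche 2022). On this scale, $n$ independent evaluations drawn from $\mu_*$ are as accurate as approximation from the best $n$-dimensional space.

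A comparison with a deterministic grid is instructive. Let $g$ be the Green function of $[0,1]$, so that $g((1+\cos\zeta)/2)=|\operatorname{Im}\zeta|$. Take $D=\{z:g(z_j)<a_j\text{ for all }j\}$, a product of Bernstein ellipses. Then $h=\max_jg(z_j)/a_j-1$, $\mu_*=\omega$, and $\Gamma=1/(a_1\cdots a_d)$ (Błocki 2000). Arcsine sampling therefore gives
$$e_n=\exp\{-(1+o(1))\,(d!\,a_1\cdots a_d\,n)^{1/d}\}\quad\text{a.s.}\tag{2.3}$$

Now let every $a_j$ equal $a$, and consider the product Gauss grid with $n=N^d$ points. If $P_N$ is the Legendre polynomial, then $e^{-aN}P_N(2z_1-1)$ belongs to $\mathcal F$ and vanishes on the grid. Its maximum on $K$ is $e^{-aN}$. Hence, for $d\ge2$, the conclusion of Theorem 2 fails for this grid, although its points have limiting distribution $\omega$. The square of the same function has integral $e^{-2aN}/(2N+1)$, so no weights on the grid achieve an exponent above $2a$. By (2.3), random arcsine points do exponentially better as soon as $d\ge4$. By Theorem 3(ii), so do uniform random points when $d$ is sufficiently large in terms of $a$.

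The closest earlier work on the complex-analytic side concerns points that repel one another. Berman, Boucksom, and Witt Nyström (2011) showed that Fekete points converge to a Monge–Ampère measure. Berman (2019) obtained solutions of Monge–Ampère equations from gases of interpolation nodes, including equations with a prescribed right side in an infinite temperature limit. Our proofs borrow two devices. One is eigenvalue counting for concentration operators, which goes back to Landau (1967) and was applied to holomorphic widths by Bandtlow and Nivoche (2022). The other is the sample compression bound of Littlestone and Warmuth (see Floyd and Warmuth 1995). Here they are combined into a maximum principle for randomly sampled holomorphic functions (Lemma 4).

## 3. Conclusions

For the analytic classes considered here, the value of location information is described exactly, on the exponential scale, by equation (2.2). The equation identifies the best sampling distribution and shows that uniform sampling retains a dimension-free fraction of the best exponent.

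Two limitations should be noted. The results are asymptotic for fixed $d$, and they do not say how large $n$ must be for the limit to be a good approximation. They also assume exact function evaluations. We claim no numerical stability under uniform sampling, and the results of Platte, Trefethen, and Kuijlaars (2011) for equally spaced points suggest that the weights are then exponentially large.

## Appendix

We use the following known facts. Psh functions are understood not to be identically $-\infty$.

**(F1)** (Hörmander 1983, Theorem 4.1.9.) A sequence of psh functions on a domain that is locally uniformly bounded above either tends locally uniformly to $-\infty$, or has a subsequence converging in $L^1_{\rm loc}$ to a psh function. If $v_n\to v$ in $L^1_{\rm loc}$, then $\limsup_n\sup_E(v_n-\phi)\le\sup_E(v-\phi)$ for compact $E$ and continuous $\phi$.

**(F2)** (Bedford and Taylor 1982.) On locally bounded psh functions, MA is local, superadditive, and weakly continuous under locally uniform convergence. Let $v,w$ be bounded and psh on a bounded open set, with $\limsup(v-w)\le0$ at the boundary. Then $v\le w$ if either $\mathrm{MA}(w)\le\mathrm{MA}(v)$ (comparison) or $\mathrm{MA}(w)(\{v>w\})=0$ (domination). Domination extends to $v$ unbounded below, on replacing $v$ by $\max(v,w)$.

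**(F3)** (Kołodziej 1998; Nguyen 2020.) Let $G$ be a smooth bounded strictly pseudoconvex domain. Suppose that $\nu\le\mathrm{MA}(v)$ for a psh function $v$ that is Hölder continuous on $\bar G$ and zero on $\partial G$. Then $\nu=\mathrm{MA}(w)$ for a psh $w\in C(\bar G)$ that is zero on $\partial G$.

**(F4)** (Bergman kernel asymptotics; see Engliš 2002.) Let $G$ be a bounded convex domain, and let $w$ be smooth and strictly psh near $\bar G$. Let $H_k$ be the Hilbert space of holomorphic functions on $G$ with $\|f\|_k^2=\int_G|f|^2e^{-2kw}d\lambda<\infty$, and put
$$b_k(z)=\sup_{\|f\|_k\le1}|f(z)|^2e^{-2kw(z)}.$$
Then $d!\,k^{-d}b_k$ is locally uniformly bounded and converges pointwise to the density of $\mathrm{MA}(w)$. In particular, with $k=k_n$,
$$\frac1n\int_Eb_k\,d\lambda\to\mathrm{MA}(w)(E)\qquad\text{for compact }E\subset G.\tag{A.1}$$

Every psh $w\in C(\bar G)$ is a uniform limit of weights allowed in (F4): dilate, mollify, and add a small multiple of $|z|^2$.

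Let $D_t$ be the dilation of $D$ by the factor $1+t$ about the center of $K$. Then $D_t=\{\rho<t\}$ for a convex function $\rho$.

**Lemma 1.** *Let $\nu\le C(\omega+\lambda)$ have compact support in $D$. Then (2.2), with $\nu$ in place of $\mu$, has a unique continuous psh solution. The solutions on $D_t$ converge to it locally uniformly in $D$ as $t\to0$.*

PROOF. Uniqueness follows from comparison. The function $v_0=\sum_jg(z_j)+|z|^2$ is psh and locally Hölder, and $\mathrm{MA}(v_0)$ is at least a positive multiple of $\omega+\lambda$. Let $G\supset\operatorname{supp}\nu$ be smooth and strongly convex, with convex defining function $\rho_G$. If $C_1,C_2,C_3$ are chosen large in that order, then $\max(C_1v_0-C_2,\,C_3\rho_G)$ meets the hypothesis of (F3). So a solution $u^G$ exists on $G$.

Fix $s\in(0,1)$ with $\operatorname{supp}\nu\subset D_{-s}$. Suppose that $0<t<s$ and that solutions exist on convex domains $G,G'$ with $D_{-t}\subset G\subset G'\subset D_t$. Comparison with the solution on a ball containing $D_1$ gives $u^{G'}\ge-M$ for a fixed $M$. Comparison on $G'\setminus\bar D_{-s}$ then gives $u^{G'}\ge M(\rho-t)/s$ there. Thus $u^{G'}\ge-2Mt/s$ on $\bar G'\setminus G$, and hence
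$$0\le u^G-u^{G'}\le2Mt/s\quad\text{on }G.\tag{A.2}$$
Exhaust $D$ by smooth strongly convex domains. By (A.2), their solutions, extended by zero, converge uniformly on $\bar D$. The limit solves the equation by (F2). Solutions exist on $D_t$ in the same way, and (A.2) gives the last assertion. ∎

**Lemma 2.** *If $v_n$ and $v$ are psh and $v_n\to v$ in $L^1_{\rm loc}(D)$, then $v_n\to v$ in $L^1(\omega)$, and hence in $L^1(\mu)$.*

PROOF. The map $J(\zeta)=((1+\cos\zeta_j)/2)_{j\le d}$ sends a thin tube around $\mathbb R^d$ into a compact subset of $D$. It carries the uniform distribution on $[0,2\pi]^d$ to $\omega$. We have $v_n\circ J\to v\circ J$ in $L^1_{\rm loc}$ away from the critical set of $J$, and therefore in the whole tube by (F1).

The averages of $v_n(J(x+iy))$ over $x\in[0,2\pi]^d$ are convex functions of $y$, since they are psh and do not depend on the real part. Convex functions that converge in $L^1_{\rm loc}$ converge pointwise. Taking $y=0$ gives $\int v_n\,d\omega\to\int v\,d\omega>-\infty$. Also, $\limsup v_n\le v$ pointwise by (F1), so $\int(v_n-v)^+d\omega\to0$ by dominated convergence. These two limits prove the lemma. ∎

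**Lemma 3.** *Let $Y_1,\dots,Y_N$ be independent with distribution $\nu$ on a compact set, and let $W$ be a linear space of continuous functions with $\dim W\le m\le N$. Put*
$$E=\Big\{x:\ |p(x)|\le\sum_{i\le N}|p(Y_i)|\ \text{ for all }p\in W\Big\}.$$
*Then $P\{\nu(E)\le\tau\}\le2^N\tau^{N-m}$ for $0<\tau<1$.*

PROOF. For $I\subset\{1,\dots,N\}$, define $E_I\subset E$ by restricting the sum to $I$. Among the evaluation functionals at the $Y_i$, choose a basis of their span whose determinant has maximal modulus. Its index set $I$ has at most $m$ elements. By Cramer's rule, each remaining functional is a combination of this basis with coefficients of modulus at most one. Thus $Y_j\in E_I$ for all $j\notin I$.

For a fixed $I$ with $|I|\le m$, the probability that this happens while $\nu(E_I)\le\tau$ is at most $\tau^{N-m}$. Sum over $I$. ∎

**Lemma 4.** *Let $B\subset D$ be compact, possibly empty, and let $0<\epsilon<1$. Let $w\in C(\bar D)$ be psh, with $w=0$ on $\partial D$ and $\mathrm{MA}(w)\le(1-\epsilon)\mu$ on $D\setminus B$. Almost surely, the following holds for every subsequence of indices $n$ and all holomorphic functions $f_n$ on $D$. If*
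$$|f_n(X_i)|\le e^{kw(X_i)}\quad(i\le n),\tag{A.3}$$
*and $v_n=k^{-1}\log|f_n|$ converges in $L^1_{\rm loc}(D)$ to a psh function $v\le0$ with $v\le w$ on $B$, then $v\le w$ on $D$.*

PROOF. We first construct the event of probability one. Fix a countable dense set $\Phi\subset C(\bar D)$. Consider $\phi\in\Phi$ and rational $s,\eta>0$ for which the compact set
$$A=\{\phi\ge w+s\}$$
misses $B\cup\partial D$ and has $\mu(A)>0$. Choose a convex domain $G\Subset D$ containing $A\cup K$. By (F2) and the compactness of $A$, there is a smooth strictly psh $\tilde w$ near $\bar G$ with
$$|\tilde w-w|\le\eta\ \text{ on }G,\qquad \mathrm{MA}(\tilde w)(A)\le(1-3\epsilon/4)\,\mu(A).$$

On the space $H_k$ with weight $\tilde w$, define an operator $T$ by $\langle Tf,f\rangle=\int_A|f|^2e^{-2k\tilde w}d\lambda$. Then $0\le T\le1$ and $\operatorname{tr}T=\int_Ab_k\,d\lambda$. Let $W_k$ be spanned by the eigenvectors with eigenvalue above $1-\epsilon/8$. This space is nonrandom, and by (A.1), for large $n$,
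$$\dim W_k\le\frac{\operatorname{tr}T}{1-\epsilon/8}\le(1-\epsilon/2)\,n\mu(A).$$
Suppose that $f$ is holomorphic with $|f|\le e^{k\phi}$ on $G$, and let $p$ be its orthogonal projection on $W_k$. Then
$$\frac\epsilon8\|f-p\|_k^2\le\langle(1-T)f,f\rangle=\int_{G\setminus A}|f|^2e^{-2k\tilde w}d\lambda\le\lambda(G)\,e^{2k(s+\eta)}.$$
Since $b_k=O(k^d)$ on $K$, it follows for large $n$, uniformly in $f$, that
$$|f-p|\le e^{k(w+s+3\eta)}\quad\text{on }K.\tag{A.4}$$

Let $N=\lfloor(1-\epsilon/4)n\mu(A)\rfloor$, and let $Y_1,\dots,Y_N$ be the first $N$ points of the sequence $(X_i)$ that fall in $A$. They are independent with distribution $\mu(\cdot\mid A)$. Almost surely they are among $X_1,\dots,X_n$ for all large $n$. Moreover, $N-\dim W_k\ge\epsilon N/5$ for large $n$.

Apply Lemma 3 to the space $e^{-kw}W_k$ with $\tau=4^{-5/\epsilon}$. The exceptional probability is at most $2^{-N}$, which is summable in $n$. Together with (A.4), this gives the following statement, almost surely for all large $n$.

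(∗) *There is a set $E_n\subset A\cap K$ with $\mu(E_n)\ge\tau\mu(A)$ on which $|f|\le e^{k(w+s+4\eta)}$, for every holomorphic $f$ that satisfies (A.3) and has $|f|\le e^{k\phi}$ on $G$.*

Indeed, on $E_n$ we have $|f|e^{-kw}\le e^{k(s+3\eta)}+n(1+e^{k(s+3\eta)})$. Intersect these events over the countably many triples $(\phi,s,\eta)$. Note that $\tau$ depends only on $\epsilon$.

Now suppose that, on this event, some $v$ as in the lemma exceeds $w$ somewhere. By domination, $\mathrm{MA}(w)(\{v>w\})>0$. This set misses $B$, so $\mu\{v>w\}>0$. The monotone function $\psi(s)=\mu\{v\ge w+s\}$ is therefore positive at some positive continuity point. Near that point we can choose rational $s,\eta>0$ with
$$\psi(s+5\eta)>(1-\tau/2)\,\psi(s).$$

Extend $v$ by zero to $\partial D$. It is upper semicontinuous on $\bar D$, so it is the limit of a strictly decreasing sequence $\phi_j\in\Phi$. The compact sets $\{\phi_j\ge w+s\}$ decrease to $\{v\ge w+s\}$, which misses $B\cup\partial D$. Hence, for some $\phi=\phi_j$, the set $A$ misses $B\cup\partial D$, has positive measure, and satisfies
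$$\psi(s+5\eta)>(1-\tau/2)\,\mu(A).$$
By (F1), $|f_n|\le e^{k\phi}$ on $G$ for large $n$, so (∗) applies to $f_n$. The sets $E_n$ and $\{v\ge w+s+5\eta\}$ both lie in $A$, so their intersection has measure at least $\tau\mu(A)/2$. On that intersection, $v-v_n\ge\eta$. This contradicts Lemma 2. ∎

PROOF OF THEOREM 2. Let
$$\bar M_n(z)=\max\{|f(z)|:\ f\in\mathcal F,\ |f(X_i)|\le e^{ku(X_i)}\text{ for }i\le n\}\ge M_n(z).$$
We claim that, almost surely, for every compact $E\subset D$,
$$\limsup_n\ \sup_E\,(k^{-1}\log\bar M_n-u)\le0.\tag{A.5}$$
Otherwise, (F1) gives a subsequence of admissible functions $f_n$ with $k^{-1}\log|f_n|\to v\le0$ and $\sup_E(v-u)>0$. Apply Lemma 4 with $B=\emptyset$ and $w=(1-1/l)u\ge u$, for $l=2,3,\dots$. It yields $v\le u$, a contradiction.

For the lower bound, fix a closed ball $B\subset D$ with rational center and radius, and rational $t,\epsilon\in(0,1)$. Let $\nu$ be the uniform distribution on $B$. On $D_t$, solve
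$$\mathrm{MA}(w_0)=(1-\epsilon)\mu+2\epsilon\nu$$
with zero boundary values. Put $w=\theta w_0$, where $\theta>1$ is given by $\theta^d(1-\epsilon)=1-\epsilon/2$. Lemma 4 applies to $w$ and $B$ on the domain $D_t$.

Let $L\subset D_t$ be a compact neighborhood of $K\cup B$. On $L$ we have $w<w_0$, and $\mathrm{MA}(w_0)$ has mass $1+\epsilon$ in the interior of $L$. So there is a smooth strictly psh $\tilde w$ near $\bar D_t$ with
$$\tilde w\le w_0\ \text{ on }D_t,\qquad\tilde w>w\ \text{ on }L,\qquad\mathrm{MA}(\tilde w)(L)>1+\epsilon/2 .$$
In the corresponding space $H_k$ on $D_t$, the functions vanishing at $X_1,\dots,X_n$ form a subspace of codimension at most $n$. Let $b_k^0$ be the analog of $b_k$ for this subspace. By (A.1), for large $n$,
$$\int_Lb_k^0\,d\lambda\ge\int_Lb_k\,d\lambda-n\ge\epsilon n/2 .$$
For large $n$, there is therefore an $f_n$ in the subspace with $\|f_n\|_k=1$ and $\sup_L(v_n-\tilde w)\ge0$, where $v_n=k^{-1}\log|f_n|$.

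By (F4), $v_n\le\tilde w+o(1)$ locally uniformly in $D_t$. Since $w_0<0$ on $\bar D$, we have $f_n\in\mathcal F$ for large $n$, and so $u_n\ge v_n$ on $D$. By (F1), every subsequence of $v_n$ has a further subsequence converging to some $v\le0$ with $\sup_L(v-\tilde w)\ge0$. This $v$ exceeds $w$ somewhere. By Lemma 4, it must then exceed $w$ somewhere *in $B$*.

The functions $u_n$ are psh, because $M_n$ is a continuous supremum of moduli of holomorphic functions. We have shown that no subsequence of $u_n$ tends to $-\infty$, and that every $L^1_{\rm loc}$ limit $u_\infty$ satisfies $\sup_Bu_\infty\ge\min_Bw$.

Let $u^t_\mu$ and $u^t_\nu$ be the solutions on $D_t$ for $\mu$ and $\nu$. Superadditivity and comparison give $w_0\ge u^t_\mu+(2\epsilon)^{1/d}u^t_\nu$. Let $\epsilon\to0$ and then $t\to0$. By Lemma 1, $\sup_Bu_\infty\ge\min_Bu$. Shrinking $B$ to a point and using upper semicontinuity gives $u_\infty\ge u$. With (A.5), this shows that $u_n\to u$ in $L^1_{\rm loc}(D)$. Lemma 2 gives convergence in $L^1(\omega)$. ∎

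PROOF OF THEOREM 1. For a finite set $S\subset K$, define $e(S)$ and $M_S$ as $e_n$ and $M_n$ were defined, with nodes $S$. Write $S_j=\{X_1,\dots,X_j\}$ and $f^*(z)=\overline{f(\bar z)}$. By the Hahn–Banach theorem,
$$e(S)=\max\{|\alpha(f)|:\ f\in\mathcal F,\ f=0\text{ on }S\}.\tag{A.6}$$
Real weights suffice here because $\mathcal F$ is invariant under $f\mapsto f^*$. Hence $e_n\le\sup_KM_n\le e^{-k(\kappa-o(1))}$ by Theorem 2.

For the reverse inequality, we must exclude cancellation in the integral, such as occurs at Gauss nodes. Fix a rational $\eta>0$ and put $\delta_n=e^{-k(\kappa+6\eta)}$. For a given $n$, call $x$ *exceptional for* $S$ if

(a) $e(S\cup\{x\})\le\delta_n<e(S)$, or

(b) $M_S(x)<e^{k(u(x)-\eta)}$.

Let $j$ range over $n<j\le n+\ell$, where $\ell=\lceil\sqrt n\,\rceil$. Let $I_j$ indicate that $X_j$ is exceptional for $S_{j-1}$. Let $Q_j$ be the fraction of indices $i\le j$ for which $X_i$ is exceptional for $S_j\setminus\{X_i\}$.

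Since $e(S_j)$ is nonincreasing, case (a) contributes at most one to $\sum I_j$. Given the past, case (b) has probability at most
$$\mu\{M_{n+\ell}<e^{k(u-\eta)}\},$$
which tends to zero almost surely by Theorem 2. By the Azuma–Hoeffding inequality, a sum of $\ell$ martingale differences bounded by one exceeds $\ell^{2/3}$ in modulus with probability at most $2\exp(-\ell^{1/3}/2)$. This is summable in $n$, so $\sum I_j=o(\ell)$ almost surely.

Let $\mathcal G_j$ be generated by the unordered set $S_j$ and by $X_{j+1},X_{j+2},\dots$. Then $I_j$ is $\mathcal G_{j-1}$-measurable, and $E(I_j\mid\mathcal G_j)=Q_j$ by exchangeability. The same inequality, applied in reverse time, gives $\sum Q_j=o(\ell)$ almost surely. We can therefore choose $j=j(n)$ in the stated range with $Q_j\to0$.

Suppose that $e_n\le\delta_n$ for infinitely many $n$, and restrict attention to those $n$. Then $e(S_j)\le\delta_n$. Let $\beta_1,\dots,\beta_j$ be optimal weights for $S_j$. If $X_i$ is not exceptional, then $e(S_j\setminus\{X_i\})\le\delta_n$, and some $f\in\mathcal F$ vanishes at the other nodes and has $|f(X_i)|\ge e^{k(u(X_i)-\eta)}$. For this $f$, (A.6) gives $|\beta_if(X_i)|\le|\alpha(f)|+\delta_n\le2\delta_n$. Thus
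$$|\beta_i|\le2\delta_n\,e^{k(\eta-u(X_i))}\quad\text{for all but }o(n)\text{ of the nodes.}\tag{A.7}$$

We now construct a function, nonnegative on $K$, that such weights cannot integrate accurately. Choose a polynomial $q$ of degree $o(k)$ that vanishes at the $o(n)$ exceptional nodes, normalized by $\sup_D|q|=1$. The Bernstein–Walsh inequality
$$|q(z)|\le\exp\Big\{\deg q\sum_lg(z_l)\Big\}\sup_K|q|$$
shows that $k^{-1}\log\sup_K|q|\to0$. By (F1) and the maximum principle, $k^{-1}\log|q|\to0$ in $L^1_{\rm loc}(D)$, and hence in $L^1(\omega)$.

Let $n'=\lfloor n/2^d\rfloor$, so that $k_{n'}\sim k/2$. By Theorem 2, $k^{-1}\log(|q|M_{n'})\to u/2$ in $L^1(\omega)$. For large $n$, there is therefore a point $x\in K$ at which this function is at least $-\kappa/2-\eta$. Let $f_0$ attain $M_{n'}(x)$, and put
$$F=qf_0,\qquad f=FF^*\in\mathcal F .$$
Then $f$ vanishes at the exceptional nodes. On $K$ it satisfies $0\le f=|F|^2\le M_{n'}^2\le e^{k(u+\eta)}$ for large $n$.

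Truncating the Chebyshev series of $F$ at degree $k^2$ in each variable gives a polynomial $P$ with $\sup_K|F-P|\le Ce^{-ck^2}$, where $C,c>0$ depend only on $D$. Expansion in Legendre polynomials gives $\sup_K|P|\le(k^2+1)^d\|P\|_{L^2(K)}$. Since $|F(x)|\ge e^{-k(\kappa/2+\eta)}$, it follows that $\alpha(f)=\|F\|^2_{L^2(K)}\ge e^{-k(\kappa+3\eta)}$ for large $n$. But (A.7) gives
$$\alpha(f)\le\delta_n+\sum_i|\beta_i|f(X_i)\le(1+4ne^{2k\eta})\,e^{-k(\kappa+6\eta)} .$$
These bounds are incompatible for large $n$. Since $\eta$ was arbitrary, $k^{-1}\log e_n\to-\kappa$ almost surely.

Next, write $e_n(D)$ to show the dependence on the domain. The weights in $\hat\alpha_n$ come from orthogonal projection in $A^2(D)$. Their worst-case error on the unit ball of that space is therefore
$$\sigma_n(D)=\sup\{|\alpha(f)|:\ \|f\|_{A^2(D)}\le1,\ f=0\text{ on }S_n\}.$$
This unit ball is uniformly bounded on $D_{-t}$. Thus, for small $t>0$,
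$$e_n(D)\le\sup_{\mathcal F}|\hat\alpha_n-\alpha|\le\lambda(D)^{1/2}\sigma_n(D)\le C_t\,e_n(D_{-t}).\tag{A.8}$$
Apply the limit just proved to $D_{-t}$, and let $t\to0$ using Lemma 1. This completes part (i).

For part (ii), take for each $l\ge1$ an orthonormal basis $(\phi_{lm})_m$ of $A^2(D_{1/l})$ consisting of functions that are real on $K$. Put $Z_l=\sum_m\xi_{lm}\phi_{lm}$, where the $\xi_{lm}$ are independent standard normal variables, independent of the locations. The series converges almost surely in $A^2(G)$ whenever $D\Subset G\Subset D_{1/l}$, and $E\sup_D|Z_l|<\infty$. Choose $c_l>0$ with $\sum_lc_lE\sup_D|Z_l|\le1/2$, and let $Z=\sum_lc_lZ_l$. Then $P(Z\in\mathcal F)\ge1/2$.

Condition on the locations, on $Z_{l'}$ for $l'\ne l$, and on $Z(X_1),\dots,Z(X_n)$. Then $\tilde\alpha_n$ is fixed, while $\alpha(Z)$ is normal with standard deviation $c_l\sigma_n(D_{1/l})$. Hence
$$P\{|\tilde\alpha_n-\alpha(Z)|\le n^{-2}c_l\sigma_n(D_{1/l})\}\le n^{-2}.$$
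Apply the Borel–Cantelli lemma, together with (A.8) and part (i) for $D_{1/l}$. Then let $l\to\infty$, using Lemma 1. The inequality in (ii) follows almost surely for the random integrand $Z$. By Fubini's theorem, it holds almost surely for some fixed realization $f\in\mathcal F$. ∎

PROOF OF THEOREM 3. The function $h$ is continuous on $\bar D$, equals $-1$ on $K$ and $0$ on $\partial D$, and has $\mathrm{MA}(h)=0$ off $K$. Moreover,
$$\Gamma=\sup\{\mathrm{MA}(v)(K):\ v\text{ psh on }D,\ -1\le v\le0\}\tag{A.9}$$
(Klimek 1991, §§4.5–4.6).

If $v\le v'$ are continuous and psh, then $\mathrm{MA}(v)\le\mathrm{MA}(v')$ on $\{v=v'\}$. Indeed, $\max(v+\epsilon,v')$ equals $v+\epsilon$ near that set and tends uniformly to $v'$ as $\epsilon\to0$.

Let $g_0=\max_jg(z_j)$, so that $\mathrm{MA}(g_0)=\omega$. Choose $0<a<a'$ with $\{g_0\le a\}\subset D\subset\{g_0<a'\}$. The definition of $h$ and comparison give $g_0/a'\le h+1\le g_0/a$ on $\{g_0\le a\}$, with equality on $K$. Therefore
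$$(a')^{-d}\omega\le\mathrm{MA}(h)\le a^{-d}\omega.\tag{A.10}$$
So $\mu_*$ satisfies (2.1). Its solution is $u=\Gamma^{-1/d}h$, and its exponent is $\gamma_*$.

For general $\mu$, we use two results of Cegrell (2004) on bounded psh functions with zero boundary values and finite Monge–Ampère mass. Integration by parts is valid, and a mixed mass is at most the geometric mean of the individual masses. Thus
$$\kappa\Gamma\le\int(-u)(dd^ch)^d=\int(-h)\,dd^cu\wedge(dd^ch)^{d-1}\le\Gamma^{(d-1)/d},$$
which says that $\gamma\le\gamma_*$. If equality holds, then $u=-\kappa$ on the support of $\mathrm{MA}(h)$, which is all of $K$ by (A.10). Comparison on $D\setminus K$ gives $u=\kappa h$, so $\mu=\mu_*$.

When $\mu=\mu_*$, every bounded holomorphic $f$ satisfies
$$|\alpha(f)|\le\sup_K\bar M_n\cdot\max\Big\{\sup_D|f|,\ e^{k\kappa}\max_{i\le n}|f(X_i)|\Big\}.$$
The Hahn–Banach theorem and (A.5) then give weights with
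$$\sup_{f\in\mathcal F}\Big|\alpha(f)-\sum_i\beta_if(X_i)\Big|+e^{k\kappa}\sum_i|\beta_i|\le e^{-k\kappa+o(k)} .$$
This completes part (i).

Now let $\mu$ be uniform. By (A.10), $\mu_*$ has an unbounded density, so $\mu\ne\mu_*$ and $\gamma<\gamma_*$.

For the lower bound, let $\Omega=\{\zeta\in\mathbb C:\operatorname{dist}(\zeta,[0,1])<r\}$. By (F1) and Lemma 2 in dimension one, there is a constant $C_r$ such that $\int_0^1|\phi|\le C_r$ for all subharmonic $\phi\le0$ on $\Omega$ with $\phi(0)=-1$.

Choose $x_0\in K$ with $u(x_0)=-\kappa$, and put $s=2C_r\kappa$. For each $x\in K$, the preceding bound applies to $\phi(\zeta)=u(x_0+\zeta(x-x_0))/\kappa$. Hence $u>-s$ on at least half of the segment from $x_0$ to $x$. Integration in polar coordinates about $x_0$ gives $\mu\{u>-s\}\ge2^{-d}$. On the open set $\{u>-s\}$, we have $\mu=\mathrm{MA}(\max(u,-s))$, so (A.9) gives $\mu\{u>-s\}\le s^d\Gamma$. It follows that $\kappa\ge\Gamma^{-1/d}/(4C_r)$, which is part (ii) with $c(r)=1/(4C_r)$. ∎
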